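# Greedy decision trees with lookahead are optimally noise tolerant

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Lange, Malik and Tan showed that impurity-based decision tree algorithms boost weak hypotheses of advantage $\gamma$ to error $\varepsilon$ under nasty noise of rate $O(\varepsilon\gamma)$. They asked whether a modified algorithm can tolerate more. We show that looking $r$ levels ahead raises the tolerable rate to $\Omega(\varepsilon\min\{1,\gamma\sqrt r\})$, and that the rate tends to the information-theoretic limit $\varepsilon/2$ as $r$ grows. This tradeoff is optimal among statistical query algorithms, and we determine its leading constant in two regimes. For the unmodified algorithms, the threshold is $(\frac12+O(\gamma))\varepsilon\gamma$. For noise rates $\varepsilon\gamma\ll\eta\ll\varepsilon$ and $d$ splitting functions, the optimal number of queries is $d^{(\pi/2+o(1))(\eta/\varepsilon\gamma)^2}$, and lookahead attains it.

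## 1. Introduction

ID3, C4.5 and CART grow a decision tree one split at a time. Each split is chosen from a class $\mathcal H$ to reduce an impurity function $\mathcal G$ as much as possible. Such a choice depends on small correlations between the label and individual splitting functions, and an adversary may be able to erase these correlations by corrupting a small part of the data. We ask how much corruption greedy tree growing can withstand, and how much computation it takes to withstand more.

**Prior work on noise tolerance.** Kearns and Mansour (1996) analyzed these algorithms as boosters in the absence of noise. Blanc, Lange, Malik and Tan (2022), henceforth BLMT, extended the analysis to nasty noise, in which an adversary replaces an $\eta$ fraction of the sample. Their main theorem assumes that every leaf admits a split of advantage $\gamma$ on the clean distribution. It gives error $\varepsilon$ at tree size $\exp(O(1/\gamma^2\varepsilon^2))$, provided that $\eta\le O(\varepsilon\gamma)$.

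BLMT also showed that the algorithms can fail when $\eta\ge\Omega(\varepsilon\gamma\log(1/\varepsilon))$. They left open whether some modification escapes this lower bound.

### 1.1 Our contributions

We study the greedy algorithm with *lookahead* $r$, which replaces a leaf by the depth-$r$ subtree that reduces impurity the most. For $r=1$ this is the algorithm analyzed by BLMT. Its output is always an ordinary decision tree over $\mathcal H$, and its running time scales as $d^r$, where $d=|\mathcal H|$.

**Theorem 1.1** (Lookahead increases noise tolerance; see Theorem 3.1 for the formal version). *Fix $\delta>0$. Under the weak learning assumption of BLMT, the algorithm with lookahead $r$ reaches error $\varepsilon$ under nasty noise of rate $(1-\delta)\theta\varepsilon$, where $\theta=\Omega(\min\{1,\gamma\sqrt r\})$. More precisely,*

$$
\theta\ \ge\ \begin{cases}\gamma/2&\text{for all } r\ge1,\\ (1-o(1))\,\gamma\sqrt{2r/\pi}&\text{if } 1\ll r\ll1/\gamma^2,\\ \frac12\big(1-e^{-\gamma^2r/2}\big)&\text{for all } r\ge 1.\end{cases}
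$$

*Tree size $\exp(O((r+1/\gamma^2)/\varepsilon^2))$ suffices. The factor $1/\varepsilon^2$ improves to $1/\varepsilon$ for Gini impurity, to $\log^2(2/\varepsilon)$ for entropy, and to $\log(2/\varepsilon)$ for the square-root criterion.*

For every $r\le1/\gamma^2$, this improves the noise rate of BLMT by a factor of order $\sqrt r$ within their size bound. With $r=O(1/\gamma^2)$, it allows $\eta=0.49\varepsilon$. No learner that outputs a deterministic classifier can tolerate $\eta>\varepsilon/2$ (Bshouty et al., 2002).

**Optimality of Theorem 1.1.** The lower bound of BLMT concerns impurity-based algorithms. The next theorem applies to all statistical query (SQ) algorithms, whatever classifier they output. Lookahead $r$ can be implemented with $O(d^r)$ queries whose tolerance is independent of $d$.

**Theorem 1.2** (Matching lower bounds; see Theorem 4.1 for the formal version). *Let $\gamma\sqrt r$ be small, and consider SQ algorithms with tolerance independent of $d$. Those that make $o(d^2)$ queries tolerate noise of rate at most $(\frac12+O(\gamma))\varepsilon\gamma$. Those that make $o(d^{r+1})$ queries tolerate at most $(1+O(\gamma\sqrt r))\,\varepsilon\gamma\sqrt{2(r+1)/\pi}$.*

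Thus, as $\gamma\to0$, the unmodified algorithms have the best leading constant among SQ algorithms with subquadratically many queries. For $\varepsilon\gamma\ll\eta\ll\varepsilon$, the two theorems show that the optimal exponent of $d$ is

$$\Big(\frac\pi2+o(1)\Big)\Big(\frac{\eta}{\varepsilon\gamma}\Big)^2 .$$

**A faster tradeoff under the classical assumption.** The assumption of BLMT is milder than the classical one, which requires a weak hypothesis for every distribution. Under the classical assumption, the same algorithm does quadratically better.

**Theorem 1.3** (See Theorem 5.1 for the formal version). *Under the distribution-independent weak learning assumption, lookahead $r$ tolerates noise of rate $\Omega(\varepsilon\min\{1,\gamma r\})$, with tree size independent of $d$.*

The closest precedent for Theorem 1.1 is due to Long and Servedio (2011). They learn large-margin halfspaces under malicious noise of rate $\Theta(\varepsilon\gamma\sqrt{\log(1/\gamma)})$ by boosting majorities of $k$ random halfspaces, which have advantage of order $\gamma\sqrt k$. We also gain noise tolerance from compound weak hypotheses, but our setting has no margin and the hypotheses must be chosen adaptively. Appendix A covers further related work.

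## 2. Preliminaries

**Notation.** Random variables are in boldface. Let $\mathcal D$ be a distribution over $\mathcal X\times\{0,1\}$, and write $\mathrm{error}_{\mathcal D}[T]=\Pr_{\mathcal D}[T(\mathbf x)\ne\mathbf y]$. For $C\subseteq\mathcal X$, define

$$w_y(C)=\Pr[\mathbf x\in C,\ \mathbf y=y],\qquad w=w_0+w_1,\qquad \mu=w_1/w,\qquad m=\min\{w_0,w_1\}.$$

We call $C$ *mixed* if $m(C)>0$. A hat marks the same quantities under the corrupted distribution $\widehat{\mathcal D}$. For disjoint sets $C_i\subseteq C$,

$$\sum_i m(C_i)\le m(C).\tag{1}$$

**Trees, cells and blocks.** Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$. A *cell* is a finite intersection of sets $\{h=b\}$ with $h\in\mathcal H$ and $b\in\{0,1\}$. We identify each vertex of a tree with the cell of inputs that reach it. The size of a tree is its number of leaves. A *block* is a complete depth-$r$ tree over $\mathcal H$, with repeated splits and empty leaves allowed.

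Let $C$ be mixed and let $R$ be a tree. Write $P_y$ for the law of the leaf of $R$ reached by $\mathbf x$, given $\mathbf x\in C$ and $\mathbf y=y$. The *separation* of $R$ on $C$ is $s=d_{\mathrm{TV}}(P_0,P_1)$.

Put $p=\mu(C)$ and $\mathbf p'=\mu(C\cap\boldsymbol\ell)$, where $\boldsymbol\ell$ is the leaf reached given $\mathbf x\in C$. Bayes' rule gives

$$\mathbb E\,\mathbf p'=p,\qquad \mathbb E|\mathbf p'-p|=2p(1-p)s,\tag{2}$$

$$\mathbb E\sqrt{\mathbf p'(1-\mathbf p')}=\sqrt{p(1-p)}\sum_\ell\sqrt{P_0(\ell)P_1(\ell)}\le\sqrt{p(1-p)}\sqrt{1-s^2}.\tag{3}$$

The inequality is Cauchy–Schwarz applied to $\min\{P_0,P_1\}$ and $\max\{P_0,P_1\}$, whose masses are $1-s$ and $1+s$.

### 2.1 Impurity-based algorithms with lookahead

**Definition 2.1** (Impurity function). An impurity function is a continuous $\mathcal G:[0,1]\to[0,1]$ with $\mathcal G(p)=\mathcal G(1-p)$, $\mathcal G(0)=0$ and $\mathcal G(\frac12)=1$, such that $\mathcal G(p)+\kappa p^2/2$ is concave for some $\kappa>0$.

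BLMT also require strong concavity (their Remark C.1). Our size bounds use the following function $\Lambda$, and their constants may depend on $\mathcal G$.

| $\mathcal G$ | general | Gini, $4p(1-p)$ | entropy, $\mathrm H_2(p)$ | square root, $2\sqrt{p(1-p)}$ |
|---|---|---|---|---|
| $\Lambda(\xi)$ | $1/\xi^2$ | $1/\xi$ | $\log^2(2/\xi)$ | $\log(2/\xi)$ |

The *gain* of a block $R$ on $C$ is $\Delta(C,R)=\mathcal G(p)-\mathbb E\,\mathcal G(\mathbf p')\ge0$. It is zero if $C$ is not mixed.

> $\mathrm{LookaheadDT}_{\mathcal H,\mathcal G,\widehat{\mathcal D}}(r,t)$
>
> 1. Let $T$ be a single leaf.
> 2. While $T$ has fewer than $t$ leaves, choose a leaf $\ell$ and a block $R$ that maximize $\widehat w(\ell)\,\widehat\Delta(\ell,R)$, and replace $\ell$ by $R$.
> 3. Give each leaf its majority label under $\widehat{\mathcal D}$, and output $T$.

Ties are broken arbitrarily. If $\mathcal H$ is infinite, we assume that the maximum is attained. The weighted gains $\widehat w\widehat\Delta$ of all steps sum to at most $1$, because each is a decrease in $\sum_\ell\widehat w(\ell)\mathcal G(\widehat\mu(\ell))\in[0,1]$.

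### 2.2 Weak learning and adversarial noise

The *advantage* of $h$ on a mixed cell $C$ is the separation of the single split $h$. It equals $|\mathrm{Cov}[h(\mathbf x),\mathbf y]|/\mathrm{Var}[\mathbf y]$, computed given $\mathbf x\in C$.

**Definition 2.2** (Weak learning assumption of BLMT). Let $\gamma\in(0,1]$. The class $\mathcal H$ satisfies the $\gamma$-weak learning assumption for $\mathcal D$ if, on every mixed cell, some $h\in\mathcal H$ has advantage at least $\gamma$.

As in the proof of BLMT, cells may condition on either outcome of a split. Nothing is assumed about advantages under $\widehat{\mathcal D}$.

Following BLMT, we state the formal theorems for an arbitrary $\widehat{\mathcal D}$ with $d_{\mathrm{TV}}(\mathcal D,\widehat{\mathcal D})\le\eta$. Appendix C extends Theorem 3.1 to a finite sample of which an adversary, having seen the sample, replaces an $\eta$ fraction.

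## 3. Proof of Theorem 1.1: Lookahead increases noise tolerance

Define

$$\Gamma_r=\max\Big\{\frac{\gamma}{2-\gamma},\ \ \gamma\Big(\sqrt{2r/\pi}-2-\ln r-\gamma^2r^{3/2}\Big),\ \ 1-(1-\gamma^2)^{r/2}\Big\},\qquad\theta=\frac{\Gamma_r}{1+\Gamma_r}.$$

The three terms give the three displayed bounds of Theorem 1.1. They also give

$$\Gamma_r=\Omega(\min\{1,\gamma\sqrt r\}).\tag{4}$$

To see this, fix $r_0$ such that $2+\ln r\le\sqrt r/4$ for all $r\ge r_0$. The first term handles $r<r_0$. If $r\ge r_0$ and $\gamma^2r\le\frac14$, the second term is at least $\gamma\sqrt r/4$. If $\gamma^2r>\frac14$, the third is at least $1-e^{-1/8}$.

**Theorem 3.1** (Formal version of Theorem 1.1). *Let $\mathcal H$ satisfy the $\gamma$-weak learning assumption for $\mathcal D$. Let $r\ge1$ and $\varepsilon,\delta\in(0,1)$, and suppose that $d_{\mathrm{TV}}(\mathcal D,\widehat{\mathcal D})\le(1-\delta)\theta\varepsilon$. For every impurity function $\mathcal G$, the output $T$ of $\mathrm{LookaheadDT}_{\mathcal H,\mathcal G,\widehat{\mathcal D}}(r,t)$ satisfies $\mathrm{error}_{\mathcal D}[T]\le\varepsilon$ whenever*

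$$t\ge\exp\Big(O\Big(\frac{(r+\gamma^{-2})\,\Lambda(\delta\varepsilon)}{\delta^2}\Big)\Big).$$

The proof divides the error between cells on which the adversary has made every block uninformative and cells on which the algorithm can still make progress. We charge the first part to the noise through a single bounded function. That function is assembled from predictors that are accurate under a prescribed reweighting of the two labels.

**Definition 3.2** (Tests). Let $B\ge1$ and $\Gamma\in(0,1]$. A *test of weight $B$* is a function $g:\mathcal X\to[-1,1]$ of the form $\sum_ia_ig_i$, where $\sum_i|a_i|\le B$ and each $g_i$ is computed by a block with $\pm1$ leaf labels. We say that $\mathcal D$ *has $(\Gamma,B)$-tests* if, for every cell $C$ and all $u_0,u_1>0$, some test $g$ of weight $B$ satisfies

$$\mathbb E_{\mathcal D}\Big[\mathbb 1_C(\mathbf x)\,u_{\mathbf y}\big((2\mathbf y-1)g(\mathbf x)-\Gamma\big)\Big]\ge0.\tag{5}$$

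The constant $\sqrt{2/\pi}$ comes from the following inequality, which is proved in Appendix B.

**Lemma 3.3** (Martingale growth). *Let $\mathbf M_0,\dots,\mathbf M_r$ be a martingale in $[-1,1]$ such that $\mathbb E\big[|\mathbf M_{i+1}-\mathbf M_i|\ \big|\ \mathcal F_i\big]\ge\gamma(1-\mathbf M_i^2)$ for all $i<r$. Then*

$$\mathbb E|\mathbf M_r|\ge\gamma\big(\sqrt{2r/\pi}-2-\ln r-\gamma^2r^{3/2}\big).$$

**Lemma 3.4** (Blocks amplify the advantage). *Under the $\gamma$-weak learning assumption, $\mathcal D$ has $(\Gamma_r,1)$-tests, each computed by a single block.*

*Proof.* Fix $C,u_0,u_1$. We may assume that $w(C)>0$. Let $\mathcal E$ be the distribution proportional to $\mathbb 1_C(x)u_y\mathcal D$. On each subcell of $C$, the distributions $\mathcal E$ and $\mathcal D$ have the same law of $\mathbf x$ given the label, and therefore the same advantages.

Build a block from the top down. Use a split of advantage at least $\gamma$ at every vertex whose intersection with $C$ is mixed, and an arbitrary split elsewhere. Let $\mathbf M_i$ be the expectation of $2\mathbf y-1$ under $\mathcal E$, given the vertex reached at depth $i$. Let $g$ label each leaf by the sign of $\mathbf M_r$, with ties labeled $+1$. Then $\mathbb E_{\mathcal E}[(2\mathbf y-1)g(\mathbf x)]=\mathbb E|\mathbf M_r|$, and majority labels have error $(1-\mathbb E|\mathbf M_r|)/2$. It suffices to bound $\mathbb E|\mathbf M_r|$ below by each term of $\Gamma_r$.

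For the first term, let $q$ be the probability of the rarer label under $\mathcal E$. The claim is trivial if $q=0$. A constant prediction has error $q$. The root split or its negation has two label-conditional error rates that sum to at most $1-\gamma$, so its error is at most $(1-\gamma)(1-q)$. Majority labels do at least as well as both predictors. Their error is therefore at most $\frac{1-\gamma}{2-\gamma}$, which gives $\mathbb E|\mathbf M_r|\ge\frac\gamma{2-\gamma}$.

The second term follows from Lemma 3.3, whose hypothesis holds by (2).

For the third term, apply (3) at each of the $r$ levels and use $\min\{p,1-p\}\le\sqrt{p(1-p)}$. This bounds the error by $\frac12(1-\gamma^2)^{r/2}$. ∎

Fix $\sigma\in(0,1)$. Call a cell *stalled* if, under $\widehat{\mathcal D}$, it is not mixed or every block has separation at most $\sigma$ on it.

**Lemma 3.5** (Error on stalled cells). *Suppose that $\mathcal D$ has $(\Gamma,B)$-tests, that $B\sigma<\Gamma$, and that $d_{\mathrm{TV}}(\mathcal D,\widehat{\mathcal D})\le\eta$. Every finite family $\mathcal S$ of disjoint stalled cells satisfies*

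$$\sum_{C\in\mathcal S}\widehat m(C)\le\frac{\eta}{\Gamma-B\sigma}.$$

*Proof.* Discard the cells with $\widehat m(C)=0$. For each remaining $C$, put $u_y=\widehat m(C)/\widehat w_y(C)\in(0,1]$, and choose a test $g_C$ that satisfies (5). Define

$$F(x,y)=\sum_{C\in\mathcal S}\mathbb 1_C(x)\,\frac{\widehat m(C)}{\widehat w_y(C)}\,\big((2y-1)g_C(x)-\Gamma\big).$$

By (5), $\mathbb E_{\mathcal D}F\ge0$.

Since $C$ is stalled, the two label-conditional means on $C$ of any $\pm1$-labeled block differ by at most $2\sigma$ under $\widehat{\mathcal D}$. Those of $g_C$ therefore differ by at most $2B\sigma$, and

$$\mathbb E_{\widehat{\mathcal D}}F=\sum_{C}\widehat m(C)\Big(\mathbb E_{\widehat{\mathcal D}}[g_C\mid C,\mathbf y=1]-\mathbb E_{\widehat{\mathcal D}}[g_C\mid C,\mathbf y=0]-2\Gamma\Big)\le-2(\Gamma-B\sigma)\sum_C\widehat m(C).$$

The cells are disjoint, so $F$ takes values in $[-1-\Gamma,\,1-\Gamma]$. This interval has length $2$, and hence $\mathbb E_{\mathcal D}F-\mathbb E_{\widehat{\mathcal D}}F\le2\eta$. The three inequalities together prove the lemma. ∎

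We next bound the error on the rest of the tree. A *node* of a run is the root or a leaf of one of the inserted blocks. Its *level* is the number of blocks above it. A node is *live* if neither it nor any node above it is stalled. The next proof applies the impurity recursions of Kearns and Mansour (1996), one level at a time, to the live nodes.

**Lemma 3.6** (Error on live leaves). *Let $\xi\in(0,1)$. If $t\ge\exp(O(r\Lambda(\xi)/\sigma^2))$, then the live leaves of the output satisfy $\sum_\ell\widehat m(\ell)\le\xi$.*

*Proof.* Consider a live node, and put $p=\widehat\mu$ and $q=\min\{p,1-p\}$ there. Some block has separation greater than $\sigma$ on this node. By strong concavity and (2), the best gain at the node satisfies

$$\widehat\Delta\ \ge\ \frac\kappa2\big(2p(1-p)\sigma\big)^2\ \ge\ \frac\kappa2\sigma^2q^2.\tag{6}$$

Let $I_j$ be the set of live nodes of level $j$ that were expanded. Each was expanded by a block of largest gain at that node. Define

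$$E_j=\sum_{C\in I_j}\widehat m(C),\qquad\Phi_j=\sum_{C\in I_j}\widehat w(C)\,\mathcal G(\widehat\mu(C)),$$

and let $D_j$ be the total weighted gain of these expansions. Then $2E_j\le\Phi_j\le1$ and $\Phi_{j+1}\le\Phi_j-D_j$. As long as $E_j>\xi/2$, we have $\Phi_j>\xi$, and the following bounds hold.

* *General $\mathcal G$.* By (6) and Cauchy–Schwarz, $D_j\ge\frac\kappa2\sigma^2E_j^2\ge\kappa\sigma^2\xi^2/8$.
* *Gini.* Here $\kappa=8$, so the first inequality of (6) reads $\widehat\Delta\ge\sigma^2\mathcal G(p)^2$. Thus $D_j\ge\sigma^2\Phi_j^2$, and $1/\Phi_{j+1}\ge1/\Phi_j+\sigma^2$.
* *Entropy.* The gain of a block is $p\,\mathrm{KL}(P_1\|P)+(1-p)\,\mathrm{KL}(P_0\|P)$, where $P=pP_1+(1-p)P_0$. Pinsker's inequality gives $\widehat\Delta\ge2p(1-p)\sigma^2\ge q\sigma^2$, so $D_j\ge\sigma^2E_j$. Jensen's inequality gives $\Phi_j\le\mathrm H_2(E_j)\le E_j\log_2(6/\xi)$. Thus $\Phi_{j+1}\le(1-\sigma^2/\log_2(6/\xi))\Phi_j$.
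* *Square root.* By (3), $\Phi_{j+1}\le\sqrt{1-\sigma^2}\,\Phi_j$.

In each case, $E_J\le\xi/2$ for some $J=O(\Lambda(\xi)/\sigma^2)$. Live leaves of level greater than $J$ lie below $I_J$, so by (1) they contribute at most $\xi/2$.

Suppose that the live leaves contribute more than $\xi$ in total. At most $2^{rJ}$ leaves have level at most $J$, so some live leaf has $\widehat m\ge m_0:=\xi2^{-rJ-1}$. Every node above this leaf is live and also has $\widehat m\ge m_0$. Hence, at every step of the run, the current tree had a live leaf with $\widehat m\ge m_0$.

By (6), every step therefore had weighted gain at least $\kappa\sigma^2m_0^2/2$. So there were at most $2/(\kappa\sigma^2m_0^2)$ steps, each adding fewer than $2^r$ leaves. The final size is then at most $\exp(O(r\Lambda(\xi)/\sigma^2))$, which is a contradiction if $t$ exceeds this bound. ∎

**Proposition 3.7.** *Suppose that $\mathcal D$ has $(\Gamma,B)$-tests and that $d_{\mathrm{TV}}(\mathcal D,\widehat{\mathcal D})\le\eta:=(1-\delta)\varepsilon\Gamma/(1+\Gamma)$. Then $\mathrm{error}_{\mathcal D}[T]\le\varepsilon$ whenever $t\ge\exp(O(rB^2\Lambda(\delta\varepsilon)/\delta^2\Gamma^2))$.*

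*Proof.* Take $\sigma=\delta\Gamma/(2B)$ and $\xi=\delta\varepsilon/4$. Each leaf that is not live is contained in a topmost stalled node, and these nodes are disjoint. By (1) and Lemmas 3.5 and 3.6,

$$\mathrm{error}_{\mathcal D}[T]\le\eta+\sum_\ell\widehat m(\ell)\le\eta+\frac{\eta}{(1-\delta/2)\Gamma}+\xi\le\frac{1-\delta}{1-\delta/2}\,\varepsilon+\frac{\delta\varepsilon}4\le\Big(1-\frac\delta4\Big)\varepsilon.\qquad∎$$

*Proof of Theorem 3.1.* Apply Proposition 3.7 with the tests of Lemma 3.4. By (4), $r/\Gamma_r^2=O(r+\gamma^{-2})$. ∎

## 4. Proof of Theorem 1.2: Optimality of the tradeoff

In this section, $\mathcal X=\{0,1\}^d$ and $\mathcal H$ is the set of coordinates, so cells are subcubes.

An SQ algorithm (Kearns, 1998) with tolerance $\tau$ adaptively submits functions $q:\mathcal X\times\{0,1\}\to[-1,1]$. For each one, it receives a number within $\tau$ of $\mathbb E_{\widehat{\mathcal D}}\,q$. It is an *$(\varepsilon,\gamma,\eta)$-learner* if it outputs a classifier of $\mathcal D$-error at most $\varepsilon$ with probability at least $2/3$. This must hold for every $\mathcal D$ that satisfies the $\gamma$-weak learning assumption, every $\widehat{\mathcal D}$ within distance $\eta$ of $\mathcal D$, and all valid answers.

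**Theorem 4.1** (Formal version of Theorem 1.2). *There is a universal constant $c$ with the following property. Let $0<\varepsilon\le\frac18$ and $\gamma\sqrt r\le\frac15$, and suppose that either*

*(a) $r=1$ and $\eta>\varepsilon\gamma/(2-7\gamma)$, or*

*(b) $\eta>(1+c\gamma\sqrt r)\,\varepsilon\gamma\sqrt{2(r+1)/\pi}$.*

*Then, as $d\to\infty$, every $(\varepsilon,\gamma,\eta)$-learner with tolerance $\tau$ makes $\Omega(\tau^2d^{r+1})$ queries. The implied constant is independent of $d$ and $\tau$.*

**Proof overview.** We construct a distribution on a few coordinates that satisfies the weak learning assumption, together with a nearby distribution under which any $r$ coordinates are independent of each other and of the label. We then hide these coordinates among irrelevant ones. The hiding step is the Fourier argument of Blum et al. (1994), which Dachman-Soled et al. (2015) used in a similar way for agnostic learning.

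**Definition 4.2** (Gadget). An *$(r,\omega)$-gadget* is a pair of distributions $\mathcal P,\widehat{\mathcal P}$ over $\{0,1\}^k\times\{0,1\}$, with $k>r$, such that:

1. the coordinates satisfy the $\gamma$-weak learning assumption for $\mathcal P$;
2. $d_{\mathrm{TV}}(\mathcal P,\widehat{\mathcal P})\le\omega$;
3. under $\widehat{\mathcal P}$ the label is uniform, and for some $b\in(0,1)$, any $r$ coordinates are independent $\mathrm{Bernoulli}(b)$ variables given either label.

**Lemma 4.3** (Gadgets give lower bounds). *Let $\varepsilon\le\frac18$ and $\gamma\le\frac15$. Suppose that an $(r,\omega)$-gadget exists with $\omega\le\frac14$, and that $\eta>2\omega\varepsilon/(1-2\omega)$. Then the conclusion of Theorem 4.1 holds.*

*Proof.* Since $2\varepsilon/(1-2\omega)\le\frac12$, we can choose $\rho\le\frac45$ such that $\rho\omega\le\eta$ and $\tau_0:=\frac12\big(\rho(\frac12-\omega)-\varepsilon\big)>0$.

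Write inputs as $(x_0,z)$ with $z\in\{0,1\}^n$ and $n=d-1\ge2k$. For an injection $S:[k]\to[n]$, define $\mathcal D_S$ as follows. With probability $1-\rho$, output the origin with label $0$. Otherwise set $x_0=1$, draw the coordinates indexed by $S$ and the label from $\mathcal P$, and fill in the remaining coordinates with independent $\mathrm{Bernoulli}(b)$ bits.

Define $\widehat{\mathcal D}_S$ in the same way from $\widehat{\mathcal P}$. Then $d_{\mathrm{TV}}(\mathcal D_S,\widehat{\mathcal D}_S)\le\rho\omega\le\eta$. Define $\mathcal D_0$ in the same way from $k$ independent $\mathrm{Bernoulli}(b)$ bits and an independent uniform label.

We check weak learning for $\mathcal D_S$. On a mixed subcube that excludes the origin, the gadget supplies a coordinate of advantage at least $\gamma$. On one that includes the origin, $x_0$ has advantage at least $1-\rho\ge\gamma$.

Let $\{\chi_A\}$ be the orthonormal Fourier basis for $\mathrm{Bernoulli}(b)$ bits. By property 3, the density of $\widehat{\mathcal P}(\cdot\mid y)$ relative to the product measure has the form $1+\sum_{|A|>r}c_{A,y}\chi_A$. For a query $q$, let $\tilde q_y(A)$ denote the Fourier coefficients of $z\mapsto q((1,z),y)$. Then

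$$\mathbb E_{\widehat{\mathcal D}_S}q-\mathbb E_{\mathcal D_0}q=\frac\rho2\sum_y\sum_{A\subseteq[k],\,|A|>r}c_{A,y}\,\tilde q_y(S(A)).\tag{7}$$

For a uniformly random injection $\mathbf S$, Parseval's identity gives

$$\mathbb E\big[\tilde q_y(\mathbf S(A))^2\big]\le\binom n{|A|}^{-1}\le\binom n{r+1}^{-1}.$$

By the triangle inequality in $L_2$, the second moment of (7) is at most $V:=\big(\sum_{A,y}|c_{A,y}|\big)^2/\binom n{r+1}=O(d^{-r-1})$.

Consider a learner that makes $Q$ queries. Let the oracle return $\mathbb E_{\mathcal D_0}q$ whenever this answer is valid. Fix the learner's random bits, and consider the run in which it always receives $\mathbb E_{\mathcal D_0}q$. The queries and the output of this run do not depend on $S$.

By Markov's inequality, except with probability $V(Q/\tau^2+1/\tau_0^2)$ over $\mathbf S$, all these answers are valid and the errors of the output under $\widehat{\mathcal D}_{\mathbf S}$ and $\mathcal D_0$ differ by at most $\tau_0$. Every classifier has $\mathcal D_0$-error at least $\rho/2$. In this event, the output therefore has $\mathcal D_{\mathbf S}$-error at least $\rho/2-\tau_0-\rho\omega>\varepsilon$.

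It follows that $V(Q/\tau^2+1/\tau_0^2)\ge\frac23$, and so $Q=\Omega(\tau^2d^{r+1})$. ∎

The first gadget uses very unbalanced coordinates. This lets the deleted mass and the inserted mass each cancel half of the advantage.

**Proposition 4.4.** *If $k\ge2$ and $\gamma\le1/(k+2)$, there is a $(1,\frac1{4k})$-gadget.*

*Proof.* Let $e_i$ be the unit vectors. In units of $1/(4k)$, assign the following masses.

| | $(e_1,1)$ | $(e_i,1)$ for each $i\ge2$ | $(0^k,0)$ | $(1^k,0)$ |
|---|---|---|---|---|
| $\mathcal P$ | $3$ | $2$ | $2k-2$ | $1$ |
| $\widehat{\mathcal P}$ | $2$ | $2$ | $2k-2$ | $2$ |

Properties 2 and 3 hold with $b=1/k$. On the whole cube, the first coordinate has advantage

$$\frac3{2k+1}-\frac1{2k-1}\ge\frac{k-1}{k^2}\ge\frac1{k+2}.$$

A mixed proper subcube contains exactly one of $0^k$ and $1^k$. If it contains $0^k$, let $e_i$ be its heaviest positive point. Then coordinate $i$ has advantage at least $1/k$. If it contains $1^k$, then it fixes some coordinate $i$ to $1$. Its only positive point is then $e_i$, and every other coordinate has advantage $1$. ∎

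The second gadget is a parity whose inputs are slightly correlated with the label. Daniely and Malach (2020) used correlations of this kind to make parities learnable by neural networks.

**Proposition 4.5.** *Let $\gamma\sqrt r\le\frac15$ and $\lambda=\gamma+2\gamma^2$. There is an $(r,\omega)$-gadget with $2\omega=\lambda\sqrt{2(r+1)/\pi}+r\lambda^2$.*

*Proof.* Write bits and labels as $\pm1$, and let $k=r+1$. Under $\mathcal P$, draw a uniform $\mathbf y$ and independent signs $\mathbf z_1,\dots,\mathbf z_r$ of mean $\lambda$. Set

$$\mathbf x_i=\mathbf y\mathbf z_i\quad(i\le r),\qquad \mathbf x_{r+1}=\mathbf y\prod_{i\le r}\mathbf x_i .$$

Define $\widehat{\mathcal P}$ in the same way with signs of mean $0$. Under $\widehat{\mathcal P}$, the label is the parity of $r+1$ uniform bits, so property 3 holds.

For property 1, let $C$ be a mixed subcube. The label is the parity of the input, so $C$ has a free coordinate. If it has exactly one, that coordinate has advantage $1$. Otherwise some $i\le r$ is free, and its advantage is $\frac12\big|\sum_y\mathbb E[\mathbf z_i\mid C,y]\big|$. This equals $\lambda$ if coordinate $r+1$ is free.

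Suppose instead that coordinate $r+1$ is fixed and that $j\ge2$ coordinates are free. Given $y$, the product of the $j$ corresponding signs is constrained to equal $s_y=s\,y^{j+1}$, for a sign $s$ determined by $C$. Hence

$$\mathbb E[\mathbf z_i\mid C,y]=\frac{\lambda+s_y\lambda^{j-1}}{1+s_y\lambda^j}.$$

If $j=2$, then $s_y$ takes both signs, and the average over $y$ is $\lambda/(1+\lambda^2)$. If $j\ge3$, each value is at least $\lambda-\lambda^2$. In every case the advantage is at least $\lambda(1-\lambda)=\gamma+\gamma^2(1-4\gamma-4\gamma^2)\ge\gamma$.

For property 2, take $\mathbf z$ uniform and separate the linear part of the likelihood ratio:

$$2d_{\mathrm{TV}}(\mathcal P,\widehat{\mathcal P})=\mathbb E\Big|\prod_i(1+\lambda\mathbf z_i)-1\Big|\le\lambda\,\mathbb E\Big|\sum_i\mathbf z_i\Big|+\sqrt{(1+\lambda^2)^r-1-r\lambda^2}.$$

With $a=\lceil r/2\rceil$, we have $\mathbb E|\sum_i\mathbf z_i|=2a\binom{2a}a4^{-a}\le\sqrt{4a/\pi}\le\sqrt{2(r+1)/\pi}$. The last square root in the display is at most $r\lambda^2$, since $r\lambda^2\le1$ and $e^v-1-v\le v^2$ on $[0,1]$. ∎

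*Proof of Theorem 4.1.* For (a), use Proposition 4.4 with $k=\lfloor1/\gamma\rfloor-2$. Then $2\omega/(1-2\omega)=1/(2k-1)\le\gamma/(2-7\gamma)$.

For (b), use Proposition 4.5. Here $\lambda\sqrt r\le0.28$, so $2\omega<0.4$, and

$$\frac{2\omega}{1-2\omega}\le\big(1+O(\gamma\sqrt r)\big)\,\gamma\sqrt{2(r+1)/\pi}.$$

In both cases, Lemma 4.3 completes the proof. ∎

**Remark 4.6** (The exact algorithm). LookaheadDT with exact expectations also fails on these instances, for some way of breaking ties. A first block that reads only $x_0$ and irrelevant coordinates is optimal, because any block refined by $x_0$ has the same impurity as $x_0$ alone. After that, every block has zero gain until a gadget coordinate is read. The tree can therefore reach size $2^{\Omega(d)}$ with error above $\varepsilon$.

Let $\alpha(\varepsilon,\gamma,\eta)$ be the infimum of all $a$ for which some $(\varepsilon,\gamma,\eta)$-learner makes $O(d^a)$ queries with tolerance independent of $d$.

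**Corollary 4.7** (The optimal exponent). *If $\varepsilon\le\frac18$, $\eta/(\varepsilon\gamma)\to\infty$ and $\eta/\varepsilon\to0$, then*

$$\alpha(\varepsilon,\gamma,\eta)=\Big(\frac\pi2+o(1)\Big)\Big(\frac\eta{\varepsilon\gamma}\Big)^2.$$

*Proof.* Fix $\nu\in(0,1)$, and let $r_\pm=\lfloor(1\pm\nu)\frac\pi2(\eta/\varepsilon\gamma)^2\rfloor$. Then $r_\pm\to\infty$ and $\gamma\sqrt{r_\pm}\to0$.

For $r_+$, we eventually have $\theta\varepsilon\ge(1-o(1))\sqrt{1+\nu}\,\eta>\eta$. Theorem 3.1 and the SQ implementation in Appendix C then give $\alpha\le r_+$. For $r_-$, condition (b) of Theorem 4.1 eventually holds, so $\alpha\ge r_-+1$. Now let $\nu\to0$. ∎

## 5. Proof of Theorem 1.3: Distribution-independent weak learning

The classical assumption gives the target a margin. A polynomial applied to the margin function provides better tests than those of Lemma 3.4. Birnbaum and Shalev-Shwartz (2012) used polynomials in this way to trade time for accuracy in agnostic learning of halfspaces. Here the polynomial appears only in the analysis.

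**Theorem 5.1** (Formal version of Theorem 1.3). *Let $\mathcal H$ be finite and let $f:\mathcal X\to\{0,1\}$. Suppose that, for every distribution over $\mathcal X$, some $h\in\mathcal H$ disagrees with $f$ with probability at most $\frac12-\gamma$. Let $\mathcal D$ be labeled by $f$, and let $d_{\mathrm{TV}}(\mathcal D,\widehat{\mathcal D})\le\varepsilon\min\{1,\gamma r\}/22$. Then the output of $\mathrm{LookaheadDT}_{\mathcal H,\mathcal G,\widehat{\mathcal D}}(r,t)$ has $\mathcal D$-error at most $\varepsilon$ whenever $t\ge\exp(O(10^r\Lambda(\varepsilon)/\gamma^2))$.*

*Proof.* By the minimax theorem, some convex combination $L$ of the functions $2h-1$ satisfies $(2f-1)L\ge2\gamma$ everywhere.

Let $n$ be the largest odd integer with $2n-1\le r$, so that $n\ge r/4$. Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and define

$$K(v)=\Big(\frac{\mathsf T_n(v)}{nv}\Big)^2,\qquad Z=\int_0^1K(v)\,dv,\qquad\psi(u)=\frac1Z\int_0^uK(v)\,dv.$$

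Then $\psi$ is an odd, nondecreasing polynomial of degree at most $r$, and $\psi(1)=1$.

Since $|\mathsf T_n(v)|=|\sin(n\arcsin v)|$, we have $K(v)\le\min\{1,(nv)^{-2}\}$ on $[0,1]$ and $K(v)\ge4/\pi^2$ on $[0,1/n]$. Thus $4/(\pi^2n)\le Z\le2/n$, and

$$\psi(2\gamma)\ge\frac2{\pi^2}\min\{1,2\gamma n\}\ge\Gamma:=\frac1{10}\min\{1,\gamma r\}.$$

By the Chebyshev recurrence, the absolute values of the coefficients of $\mathsf T_n$ sum to at most $3^n$. Those of $\psi$ therefore sum to at most $9^n/(n^2Z)\le3^{r+2}$.

For $j\le r$, the power $L^j$ is a convex combination of products of $j$ functions $2h-1$, and each such product is computed by a block. So $g=\psi(L)$ is a test of weight $3^{r+2}$. It satisfies $(2f-1)g\ge\Gamma$ pointwise, which gives (5) for every cell and all weights. Apply Proposition 3.7 with $\delta=\frac12$. ∎

## 6. Conclusion

Under the weak learning assumption of BLMT, lookahead $r$ improves noise tolerance by a factor of order $\sqrt r$, until the tolerance is of order $\varepsilon$. No SQ algorithm with a comparable number of queries does better by more than a constant factor. The leading constants match for $r=1$ as $\gamma\to0$, and for $1\ll r\ll1/\gamma^2$.

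Several questions remain. We have not determined the leading constant for a fixed $r\ge2$. Our lower bounds count statistical queries, so they do not bound the running time of arbitrary algorithms. They also use non-product marginals and the distribution-specific assumption. It would be interesting to find the optimal tradeoff for product marginals, and to decide whether the rate $\varepsilon\gamma r$ in Theorem 5.1 is optimal.

## References

- Birnbaum, A. and Shalev-Shwartz, S. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NIPS*, 2012.
- Blanc, G. Robust learning with optimal error. arXiv:2604.02555, 2026.
- Blanc, G., Gupta, N., Lange, J., and Tan, L.-Y. Universal guarantees for decision tree induction via a higher-order splitting criterion. *NeurIPS*, 2020.
- Blanc, G., Lange, J., Malik, A., and Tan, L.-Y. Popular decision tree algorithms are provably noise tolerant. *ICML*, 2022. arXiv:2206.08899.
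- Blanc, G., Lange, J., Pabbaraju, C., Sullivan, C., Tan, L.-Y., and Tiwari, M. Harnessing the power of choices in decision tree learning. *NeurIPS*, 2023.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- Bshouty, N., Eiron, N., and Kushilevitz, E. PAC learning with nasty noise. *Theoretical Computer Science*, 2002.
- Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.
- Daniely, A. and Malach, E. Learning parities with neural networks. *NeurIPS*, 2020.
- Kalai, A., Mansour, Y., and Verbin, E. On agnostic boosting and parity learning. *STOC*, 2008.
- Kalai, A. and Servedio, R. Boosting in the presence of noise. *JCSS*, 2005.
- Kearns, M. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
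- Kearns, M. and Mansour, Y. On the boosting ability of top-down decision tree learning algorithms. *STOC*, 1996.
- Kemperman, J. and Smit, J. Sharp upper and lower bounds for the moments of a martingale. *Advances in Applied Probability*, 1974.
- Long, P. and Servedio, R. Martingale boosting. *COLT*, 2005.
- Long, P. and Servedio, R. Learning large-margin halfspaces with more malicious noise. *NIPS*, 2011.
- Murthy, S. and Salzberg, S. Lookahead and pathology in decision tree induction. *IJCAI*, 1995.
- Servedio, R. Smooth boosting and learning with malicious noise. *JMLR*, 2003.

## A. Other related work

**Boosting with noise.** Smooth boosting tolerates malicious noise of rate of order $\varepsilon\gamma$ (Servedio, 2003). Boosters based on branching programs handle random label noise (Kalai and Servedio, 2005; Long and Servedio, 2005) and agnostic noise (Kalai et al., 2008). Our stalled cells resemble the nodes that such boosters set aside, although they appear only in our analysis. Condition (5) is a dual form of the two-sided advantage of Long and Servedio (2005). The limit $\varepsilon/2$ concerns deterministic classifiers, and Blanc (2026) shows that randomized classifiers can exceed it.

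**Less greedy trees.** Lookahead is an old heuristic; see Murthy and Salzberg (1995) for an empirical study. Blanc et al. (2020) analyze a splitting criterion based on higher-order correlations under the uniform distribution. Blanc et al. (2023) search over several of the best single splits.

## B. Growth of the martingale

Moment problems of this kind go back to Kemperman and Smit (1974). We give a direct proof by Gaussian smoothing, in the style of Lindeberg.

*Proof of Lemma 3.3.* Put $\mathbf X_i=\mathbf M_i/\gamma$, so that $\mathbb E\big[|\mathbf X_{i+1}-\mathbf X_i|\ \big|\ \mathcal F_i\big]\ge1-\gamma^2\mathbf X_i^2$.

Let $\mathbf N$ be a standard Gaussian with density $\phi$. For $s\ge1$, define $U_s(x)=\mathbb E|x+\sqrt s\,\mathbf N|$. Writing $a=x/\sqrt s$, we have

$$U_s''=\frac{2\phi(a)}{\sqrt s},\qquad\partial_sU_s=\tfrac12U_s'',\qquad U_s'''=-\frac{2a\phi(a)}s,\qquad\partial_sU_s''=\frac{(a^2-1)\phi(a)}{s^{3/2}}.$$

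Since $|a|\phi(a)\le\frac14$ and $a^2\phi(a)\le\frac12$, it follows that

$$|U_s'''|\le\frac1{2s},\qquad x^2U_s''(x)\le\sqrt s,\qquad U_{s+1}\le U_s+\tfrac12U_s''+\frac1{4s}.\tag{8}$$

Fix $x$, and let $u\ge0$ be the minimum of $U_s''$ on $[x-1,x+1]$. By (8), $U_s''(x)-\frac1{2s}\le u\le U_s''(x)$. For every real $z$, Taylor's formula and $U_s''\ge0$ give

$$U_s(x+z)-U_s(x)-zU_s'(x)\ \ge\ u\int_0^{\min\{|z|,1\}}(|z|-v)\,dv\ \ge\ u\big(|z|-\tfrac12\big).$$

Apply this with $x=\mathbf X_i$ and $z=\mathbf X_{i+1}-\mathbf X_i$. The linear term has conditional mean zero, so by (8),

$$
\begin{aligned}
\mathbb E[U_s(\mathbf X_{i+1})\mid\mathcal F_i]&\ge U_s(x)+u\big(\tfrac12-\gamma^2x^2\big)\\
&\ge U_s(x)+\tfrac12U_s''(x)-\frac1{4s}-\gamma^2\sqrt s\\
&\ge U_{s+1}(x)-\frac1{2s}-\gamma^2\sqrt s.
\end{aligned}
$$

Take $s=r-i$ and sum over $i=0,\dots,r-1$ to get

$$\mathbb E\,U_1(\mathbf X_r)\ge\mathbb E\,U_{r+1}(\mathbf X_0)-\tfrac12(1+\ln r)-\gamma^2r^{3/2}.$$

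Finally, $U_1(x)\le|x|+1$, and $U_{r+1}(x)\ge U_{r+1}(0)\ge\sqrt{2r/\pi}$ because $U_{r+1}$ is even and convex. Multiplying by $\gamma$ proves the lemma. ∎

## C. Samples, running time and statistical queries

Let $|\mathcal H|=d$ and $t\ge2^r$, so that the output has at most $2t$ leaves.

**Proposition C.1** (Nasty noise on a sample). *In the setting of Theorem 3.1, let $\eta\le(1-\delta)\theta\varepsilon$ and $\beta\in(0,1)$. Draw*

$$n=O\Big(\frac{2^rt\log(2d)+\log(1/\beta)}{\delta^2\varepsilon^2\gamma^2}\Big)$$

*examples from $\mathcal D$. With probability at least $1-\beta$, the following holds for every replacement of at most $\eta n$ examples: LookaheadDT, run on the corrupted empirical distribution, outputs a tree of $\mathcal D$-error at most $\varepsilon$.*

*Proof.* Let $N=2^{r+1}t$. Define $d_N(\mathcal D,\widehat{\mathcal D})$ as the largest total variation distance between the two laws of the pair (leaf, label), over all trees with at most $N$ leaves.

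The proof of Theorem 3.1 uses the closeness of $\mathcal D$ and $\widehat{\mathcal D}$ for only two functions. One is the error indicator of $T$. The other is $F$ from Lemma 3.5. Each is determined by the label and the leaf of a tree with at most $N$ leaves. For $F$, this tree is obtained by cutting $T$ at its topmost stalled nodes and attaching the blocks of Lemma 3.4. Theorem 3.1 therefore holds with $d_N$ in place of $d_{\mathrm{TV}}$.

The distance $d_N$ is a maximum over at most $(16d)^N$ events. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ the clean empirical distribution is within $\delta\varepsilon\gamma/4\le\delta\theta\varepsilon/2$ of $\mathcal D$ in $d_N$. Any corruption adds at most $\eta$ to this distance. Apply Theorem 3.1 with $\delta/2$ in place of $\delta$. ∎

**Running time.** The best block at a leaf is found by the recursion

$$V_0(C)=\widehat w(C)\,\mathcal G(\widehat\mu(C)),\qquad V_i(C)=\min_{h\in\mathcal H}\sum_{b\in\{0,1\}}V_{i-1}(C\cap\{h=b\}).$$

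It examines $O((2d)^r)$ cells per node. On $n$ examples, the total time is therefore $(2d)^r\cdot\mathrm{poly}(n,t)$.

**Statistical queries.** Querying $\widehat w_0$ and $\widehat w_1$ on these cells takes $O(t(2d)^r)$ queries. The quantity $V_0$ is a uniformly continuous function of $(\widehat w_0,\widehat w_1)\in[0,1]^2$. So there is a tolerance, depending only on $\mathcal G,r,t,\delta,\varepsilon$, for which every step has weighted gain within $1/t$ of the maximum and the estimated leaf labels add at most $\delta\varepsilon/4$ to the error.

There are at most $t$ steps, so the total shortfall in gain is at most $1$. In the proof of Lemma 3.6 for general $\mathcal G$, the bounds on $J$ and on the number of steps both use only that the gains sum to at most $1$. With the shortfall included, both bounds hold with $2$ in place of $1$. The proof of Proposition 3.7 leaves room for the labeling error. Hence Theorem 3.1, with $\Lambda(\xi)=1/\xi^2$, holds for this implementation. It makes $O(d^r)$ queries with tolerance independent of $d$.
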